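# The Limit of Choice Models with Overlapping Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal distribution model (MDM) specifies the distribution of each product's random utility, and the random utility model (RUM) specifies the entire joint distribution. This paper determines which choices can be explained when the joint distribution of every $k$ of the $n$ utilities is specified, for $2\le k<n$. The answer is purely ordinal. Up to the boundary of a polytope, choice data are representable exactly when each assortment can be given its own distribution over rankings, with all of these distributions agreeing on every $k$ products. The same characterization holds for every pattern of marginals satisfying a connectivity condition and having no product common to all marginals. It follows that bivariate marginals explain all data whose shares lie in $(0,1/2)$, and that marginals of order $\Theta(\sqrt n)$ are necessary and sufficient to force choice probabilities within a small fixed entrywise distance of RUM. We also classify the patterns of marginals that guarantee regularity: they are the decomposable patterns and the pattern of all $(n-1)$-element sets.

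## 1 Introduction

A choice model links the demand observed under different assortments. RUM does so through one joint distribution of utilities, and testing it is NP-hard (see Jagabathula and Rusmevichientong (2019)). The MDM of Natarajan et al. (2009) fixes only univariate marginals. For each assortment, it uses the joint distribution with these marginals that maximizes expected consumer utility. Ruan et al. (2022) showed that data fit an MDM exactly when they admit a consistent ordering of the assortments. They also showed that for $n\ge4$ neither model contains the other.

The revised version of that work points out that MDM may restrict the correlation structure of the utilities. The natural remedy, well studied in robust optimization, is to specify multivariate marginals. This gives a family of models running from MDM to RUM. What do its intermediate members say about choice data? In particular, how much dependence information restores random utility, and do the restrictions of MDM survive along the way?

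The threshold argument for MDM does not answer these questions. With overlapping marginals, the scalar multiplier of an assortment is replaced by several functions of several utilities. We show that for a broad class of patterns there is nevertheless a finite linear characterization.

**Key Contributions:**

- (1) We characterize, up to the boundary of a polytope, the representable choice probabilities on any collection of assortments (Theorem 1). The result covers all patterns satisfying Assumption 2, including $k$-wise marginals for $2\le k<n$ and bivariate marginals along a cycle. The condition is plainly necessary even if the joint distributions are selected arbitrarily. The content of the theorem is that selecting them by utility maximization adds no restriction away from the boundary. For MDM, by contrast, maximization is the source of the ordering condition.
- (2) Among all patterns, we identify those for which adding a product never raises the share of another (Theorem 2).
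- (3) We show that the $k$-wise models decrease strictly to RUM as $k$ goes from $2$ to $n-1$. For $2^{2-n}\le\eta\le1/3$, they come within entrywise distance $\eta$ of RUM at $k=\Theta(\sqrt{n\log(1/\eta)})$ (Theorem 3).
- (4) Under Assumption 2, the best fit to data under a convex loss is a convex program. It has polynomial size when the pattern has bounded treewidth, and it is NP-hard for $k$-wise marginals (Proposition 1).

These results concern the nonparametric model, in which the marginals are unrestricted. The marginals that we construct are complicated, and we make no claim about particular low-dimensional parametric families.

## 2 Related Work and Preliminaries

The two ends of the family are understood. Block and Marschak (1960) identified RUM with distributions over rankings. MDM was developed by Natarajan et al. (2009) and Mishra et al. (2014) and characterized by Ruan et al. (2022), whose condition is closely related to the acyclicity conditions of Fudenberg et al. (2015). Feng et al. (2017, 2018) study choice probabilities as gradients of welfare functions and connect substitution with submodularity.

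Bounds on expectations under multivariate marginals appear in Rüschendorf (1991), Doan and Natarajan (2012) and Doan et al. (2015). The tractable overlapping cases rest on the gluing theorem of Vorob'ev (1962). Gladkov et al. (2022) study optimal transport with all $k$-wise marginals fixed. These works take the marginals as given, while we ask whether suitable marginals exist for given choice data.

The closest result in spirit is that of De Loera and Onn (2006), who represent every rational polytope as a set of three-way tables with fixed bivariate margins. Two further difficulties arise here. The objective must be the expected maximum utility, simultaneously for all assortments. Moreover, auxiliary cells are themselves consumers, so they must have negligible total mass. Our construction borrows a distribution from Gravin et al. (2023). It also borrows the idea of Ishai et al. (2007) that a global statement can be verified through local views which reveal nothing else.

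### 2.1 Preliminaries

The products are $\mathcal N=\{1,\dots,n\}$, and $\mathcal S$ is a collection of $m$ nonempty assortments. Choice data are written $\mathbf p=(p_{i,S}:i\in S\in\mathcal S)$, where each $\mathbf p_S$ is a probability vector. A subscript $F\subseteq\mathcal N$ on a point or a measure on $\mathbb R^n$ denotes its projection on the coordinates in $F$, and $\delta_x$ is the unit mass at $x$.

**Patterns of marginals** A *pattern* $\mathcal H$ is a family of subsets of $\mathcal N$, called *blocks*, which cover $\mathcal N$ and none of which contains another. A set is *local* if it lies in a block. In particular, the empty set is local. The graph $\Gamma$ joins two products if they lie in a common block. The *$k$-wise pattern* consists of all $k$-element sets.

**Choice under given marginals** Let $\theta^0$ be a distribution on $\mathbb R^n$ with finite means. Let $\Theta(\theta^0)$ be the set of distributions that have the same marginal as $\theta^0$ on every block. Define

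$$Z_S(\boldsymbol\nu)=\max_{\theta\in\Theta(\theta^0)}\ \mathbb E_{\tilde{\boldsymbol\epsilon}\sim\theta}\Big[\max_{i\in S}\,(\nu_i+\tilde\epsilon_i)\Big].\tag{1}$$

The maximum is attained because $\Theta(\theta^0)$ is weakly compact and uniformly integrable. The function $Z_S$ is convex, and the choice probabilities of any maximizer, under any tie-breaking rule, form a subgradient of it.

We say that $(\theta^0,\boldsymbol\nu)$ *generates* $\mathbf p$ if, for every $S\in\mathcal S$, the function $Z_S$ is differentiable at $\boldsymbol\nu$ with gradient $\mathbf p_S$. All maximizers and all tie-breaking rules then give the same choice probabilities. For each $\theta^0$, differentiability holds at almost every $\boldsymbol\nu$.

**Assumption 1.** Every $\tilde\epsilon_i$ has a density, a finite mean, and a distribution function that increases strictly on its support.

We call $\mathbf p$ *representable* if it is generated by a model satisfying Assumption 1, and write $\mathcal P_{\mathcal H}$ for the set of such $\mathbf p$. Singleton blocks give MDM, and the single block $\mathcal N$ gives RUM.

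**Lemma 1.** (i) Suppose $\theta^t$ is obtained from $\theta^0$ by applying a map to each coordinate, possibly with independent randomization, and that the expected displacement tends to zero. Then the corresponding functions $Z^t_S$ converge pointwise to $Z_S$.

(ii) Suppose finite convex functions $Z^t$ converge pointwise to $Z$, that $\boldsymbol\nu^t\to\boldsymbol\nu$, and that $Z^t$ is differentiable at $\boldsymbol\nu^t$. Then every cluster point of $\nabla Z^t(\boldsymbol\nu^t)$ is a subgradient of $Z$ at $\boldsymbol\nu$.

*Proof.* The same maps send $\Theta(\theta^0)$ into $\Theta(\theta^t)$, so $\liminf Z_S^t\ge Z_S$. Maximizers for $Z^t_S$ form a tight and uniformly integrable sequence whose limit points lie in $\Theta(\theta^0)$, so $\limsup Z^t_S\le Z_S$. Part (ii) follows from Theorem 24.5 of Rockafellar (1970). □

## 3 Overlapping Marginal Distribution Model

We refer to (1) as the overlapping marginal distribution model (O-MDM). Our characterization requires the following condition on the pattern.

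**Assumption 2.** (a) Deleting any local set from $\Gamma$ leaves a nonempty connected graph. (b) No product belongs to every block.

The $k$-wise pattern satisfies this for $2\le k\le n-1$. So do the edges of a cycle, and the edges of any 3-connected graph.

**A motivating example.** A phone is sold in two sizes and two storage capacities. An analyst specifies the joint distribution of utilities for each pair of versions that differ in one attribute. Numbering the versions suitably, the blocks are $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, and Assumption 2 holds.

### 3.1 A characterization of the choice probabilities described by O-MDM

Let $\mathcal Q_{\mathcal H}$ be the set of $\mathbf p$ for which there are distributions $(\mu^S:S\in\mathcal S)$ over rankings of $\mathcal N$ satisfying

$$\begin{aligned}&p_{i,S}=\mu^S(i\text{ is ranked first in }S)&&\text{for all } i\in S\in\mathcal S,\\&\mu^S\text{ and }\mu^T\text{ induce the same distribution on rankings of }F&&\text{for all }S,T\in\mathcal S,\ F\in\mathcal H.\end{aligned}\tag{2}$$

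This set is a polytope. We write $\operatorname{ri}$ for relative interior.

**Theorem 1. (Feasibility conditions for O-MDM).** Under Assumption 2, for every collection of assortments,

$$\operatorname{ri}\mathcal Q_{\mathcal H}\ \subseteq\ \mathcal P_{\mathcal H}\ \subseteq\ \mathcal Q_{\mathcal H}.$$

Moreover, every point of $\mathcal Q_{\mathcal H}$ is a limit of choice probabilities generated by models in which $\theta^0$ is a finite mixture of nondegenerate Gaussians.

*Proof.* Let $\mathbf p$ be generated by a model. For each $S$, take a maximizer in (1), and let $\mu^S$ be the distribution of the ranking by utility, with ties broken by index. The ranking of a block depends only on the utilities in that block, so (2) holds. This argument applies to every pattern.

The converse is proved in Appendix A, along the following lines. We first turn the $\mu^S$ into utility distributions with common block marginals. We then use secret sharing to tie the behavior of almost all consumers to that of a small population with very large utilities. Maximizing the welfare of this small population steers the rest of the distribution in a direction that we can prescribe separately for each nonlocal assortment. A separation argument completes the proof. □

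Some boundary points are not representable. In the motivating example, the rankings $3\succ1\succ2\succ4$ and $1\succ3\succ2\succ4$ agree on every block. Hence

$$p_{1,\{1,3\}}=0,\qquad p_{1,\{1,2,3\}}=1\tag{3}$$

satisfies (2). An exact representation would require the mean utility of product 1 to be both below and above that of product 3. By Theorem 1, however, (3) can be approached arbitrarily closely.

**Corollary 1. (Feasibility under bivariate marginals).** Suppose Assumption 2 holds and all blocks have size two. Then every $\mathbf p$ whose entries all lie in $(0,1/2)$ is representable.

*Proof.* The vertices of the set of probability vectors with entries at most $1/2$ are the uniform distributions on pairs. Write $\mathbf p_S$ as a mixture of these. For a pair $\{i,j\}$, give equal probability to a ranking of $\mathcal N$ with $i$ first and $j$ last, and to its reverse. The resulting $\mu^S$ yields $\mathbf p_S$ and ranks every two products each way with probability $1/2$. Thus $\mathcal Q_{\mathcal H}$ contains all the data in question. They form an open subset of the space of choice data, so they lie in $\operatorname{ri}\mathcal Q_{\mathcal H}$. □

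### 3.2 Representational power with O-MDM

In this subsection, $\mathcal S$ consists of all nonempty assortments.

#### 3.2.1 Effect of the pattern of marginals

Choice data are *regular* if $p_{i,T}\le p_{i,S}$ whenever $i\in S\subseteq T$. Both MDM and RUM are regular, but (3) shows that intermediate models need not be. A pattern is *decomposable* if its blocks can be made the nodes of a tree so that the blocks containing any given product form a subtree. The next theorem, proved in Appendix B, does not need Assumption 2.

**Theorem 2. (Patterns that guarantee regularity).** Every $\mathbf p\in\mathcal P_{\mathcal H}$ is regular if and only if $\mathcal H$ is decomposable or is the $(n-1)$-wise pattern.

#### 3.2.2 Comparison of representation between O-MDM and RUM

Write $\mathcal P_k$ and $\mathcal Q_k$ for the sets associated with the $k$-wise pattern.

**Theorem 3. (Convergence to RUM).** Let $n\ge4$.

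(a) We have $\mathcal Q_2\supsetneq\mathcal Q_3\supsetneq\dots\supsetneq\mathcal Q_{n-1}$, and $\mathcal Q_{n-1}$ is the set of RUM choice probabilities.

(b) Let $2^{2-n}\le\eta\le1/3$. The least $k\ge2$ such that every $\mathbf p\in\mathcal P_k$ has a RUM $\mathbf q$ with $\max_{i,S}|p_{i,S}-q_{i,S}|\le\eta$ is $\Theta(\sqrt{n\log(1/\eta)})$, with absolute constants.

*Proof.* (a) The inclusions are clear, and each $\mathcal Q_k$ contains RUM. For $k=n-1$, every assortment other than $\mathcal N$ is local, so $\mu^{\mathcal N}$ explains all the data.

For strictness, let $k\le n-2$ and $S=\{1,\dots,k+1\}$. Give $i\in S$ the utility $i+nb_i$, where $b\in\{0,1\}^S$, and rank the other products last in a fixed order. The uniform distributions on even-parity and odd-parity vectors $b$ agree on every $k$ bits. Use the odd one for $\mathcal N$ and the even one for all other assortments. This gives a point of $\mathcal Q_k$ with $p_{1,S}=0<2^{-k}=p_{1,\mathcal N}$. In $\mathcal Q_{k+1}$ the set $S$ is local, which forces $p_{1,\mathcal N}\le p_{1,S}$.

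(b) By Theorem 1 we may replace $\mathcal P_k$ by $\mathcal Q_k$. We use polynomial approximation, following Linial and Nisan (1990) and its application to RUM by Chierichetti et al. (2024). Let $d_\eta(r)$ be the least degree of a real polynomial within $\eta$ of the OR function on $\{0,1\}^r$. It is known that $d_\eta(r)=\Theta(\sqrt{r\log(1/\eta)})$ for $2^{-r}\le\eta\le1/3$ (Buhrman et al., 1999; de Wolf, 2008).

Suppose $k\ge1+d_{\eta/2}(n-1)$. The event that $i$ is not first in $S$ is the OR of the events $j\succ i$ for $j\in S\setminus\{i\}$. A monomial of degree at most $k-1$ in their indicators depends on the ranking of at most $k$ products. It therefore has the same mean under $\mu^S$ and $\mu^{\mathcal N}$. Hence the RUM $\mu^{\mathcal N}$ is within $\eta$ of $\mathbf p$.

Suppose instead that $k<d_\eta(n-2)$. Linear programming duality gives two distributions on $\{0,1\}^{n-2}$ that agree on every $k$ bits and whose probabilities of the zero vector differ by more than $2\eta$ (see Bogdanov et al., 2016). Given $b$, rank first the products with $b_j=1$, then product $n-1$, then those with $b_j=0$, and finally product $n$. Use index order within each class. The ranking of any $k$ products depends on at most $k$ bits, and product $n-1$ is first exactly when $b=0$. Use the distribution that favors $b=0$ for $\mathcal N$, and the other one for all remaining assortments. Then $p_{n-1,\mathcal N}-p_{n-1,\mathcal N\setminus\{n\}}>2\eta$, so no regular model is within $\eta$. □

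## 4 Limit of O-MDM: Fitting the best model to choice data

Let $\operatorname{loss}(\mathbf p,\mathbf x)$ be nonnegative, continuous and convex in $\mathbf x$, and zero exactly when $\mathbf x=\mathbf p$. Following Ruan et al. (2022), the *limit* of the model is the infimum of the loss over representable $\mathbf x$. Under Assumption 2, Theorem 1 shows that it equals

$$\min\{\operatorname{loss}(\mathbf p,\mathbf x):\mathbf x\in\mathcal Q_{\mathcal H}\}.\tag{4}$$

### 4.1 A convex program for the limit of O-MDM

Unlike the formulation for MDM, (4) has no integer variables. Its difficulty depends on the pattern.

**Proposition 1.** (a) If $\Gamma$ has treewidth $w$, then $\mathcal Q_{\mathcal H}$ is the projection of a linear system with $O(mn^2(w+2)!)$ variables. For fixed $w$, this system has polynomial size.

(b) For the $k$-wise pattern with $2\le k<n$, deciding whether the limit is zero is NP-hard under Turing reductions, even when all assortments are pairs.

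*Proof.* (a) Take a tree decomposition of $\Gamma$ with at most $n$ bags, each of size at most $w+1$. Every block is a clique and so lies in a bag. For each $i\in S\in\mathcal S$ and each bag $B$, introduce a nonnegative measure $y_{i,S,B}$ on those rankings of $B\cup\{i\}$ that put $i$ ahead of all other members of $S\cap B$. Impose three sets of constraints:

- The measure $y_{i,S,B}$ has mass $x_{i,S}$, and $\sum_{i\in S}x_{i,S}=1$.
- For adjacent bags $B,B'$, the measures $y_{i,S,B}$ and $y_{i,S,B'}$ agree on rankings of $(B\cap B')\cup\{i\}$.
- For each block $F\subseteq B$, the distribution that $\sum_{i\in S} y_{i,S,B}$ induces on rankings of $F$ does not depend on $S$.

Any solution of (2) gives such measures. Conversely, draw $i$ from $\mathbf x_S$, and draw the rankings of the bags along the tree, each conditionally on its overlap with its parent. Two rankings that agree on their common elements have a common extension, so the draws merge into one ranking of $\mathcal N$ with $i$ first in $S$. This defines $\mu^S$.

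(b) If $\mathcal S$ consists of all pairs, then every assortment is local and $\mathcal Q_k$ is the linear ordering polytope. This polytope contains the points obtained from $(1/2,\dots,1/2)$ by changing one coordinate to $0$ or $1$. It therefore contains a known ball of inverse polynomial radius. A membership oracle then permits linear optimization in polynomial time (Grötschel et al., 1988), which solves the maximum acyclic subgraph problem. □

### 4.2 Prediction on new unseen assortments

**Corollary 2.** Suppose Assumption 2 holds, $\mathbf p\in\operatorname{ri}\mathcal Q_{\mathcal H}$, and $A\notin\mathcal S$. The vectors $\mathbf x_A$ for which $(\mathbf p,\mathbf x_A)$ is representable form a dense subset of the polytope of those for which it satisfies (2). The endpoints of the prediction interval for any share or revenue are therefore values of linear programs.

*Proof.* The polytope for $\mathcal S\cup\{A\}$ projects onto the polytope for $\mathcal S$. Its relative interior thus contains the relative interior of its section over $\mathbf p$ (Rockafellar, 1970, Theorem 6.8). Now apply Theorem 1. □

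These intervals can stay wide. In the setting of Corollary 1, if all observed shares lie in $(0,1/2)$, then every share vector on $A$ with entries in $(0,1/2)$ remains possible. This is true even when every other assortment with at least three products has been observed. Sharper predictions require further restrictions on the marginals or a different pattern.

## Appendix A: Proof of Theorem 1

Let $\mathcal P^{\rm fin}$ be the set of data generated by models with finitely supported $\theta^0$. The argument in Section 3.1 shows that $\mathcal P^{\rm fin}\subseteq\mathcal Q_{\mathcal H}$. We work with these models first and restore Assumption 1 at the end.

Let $N[i]$ consist of $i$ and its neighbors in $\Gamma$. Assumption 2(a) has two consequences.

- **No $N[i]$ is local.** Otherwise $N[i]\neq\mathcal N$, and deleting the local set $N[i]\setminus\{i\}$ would separate $i$ from $\mathcal N\setminus N[i]$.
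- **There are at least three blocks.** A single block would equal $\mathcal N$. If there were two, deleting their intersection would disconnect $\Gamma$.

### A.1 From rankings to utilities

**Lemma 2.** Let $\mathbf p\in\mathcal Q_{\mathcal H}$ and $\eta>0$. There are a finite set $X\subset\mathbb R^n$, each point of which has distinct coordinates, and distributions $(\theta^S:S\in\mathcal S)$ on $X$ with common block marginals, such that the choice probabilities of $\theta^S$ on $S$ are within $\eta$ of $\mathbf p_S$.

*Proof.* Let $\|\cdot\|$ denote the $\ell_1$ norm of a signed measure. By Lemma 2.4 of Gravin et al. (2023), for each $\gamma>0$ there is a finitely supported random integer vector $\xi_1>\dots>\xi_n$ with the following property: any two of its subvectors of equal length have distributions at distance at most $\gamma$.

Independently of $\xi$, draw a ranking from $\mu^S$. If product $i$ is in position $r$, give it utility $\xi_r+i/(n+1)$. This preserves the ranking. Call the resulting distribution $\hat\theta^S$. All the $\hat\theta^S$ are supported on one finite product set $X$ whose points have distinct coordinates.

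For a block $F$, replace the subvector of $\xi$ that it receives by $(\xi_1,\dots,\xi_{|F|})$. This changes its marginal by at most $\gamma$, and by (2) the result does not depend on $S$. Fix $S_0\in\mathcal S$ and put $\Delta^S=\hat\theta^S-\hat\theta^{S_0}$. Then $\|\Delta^S_J\|\le2\gamma$ for every local $J$.

We remove this discrepancy with a signed measure (compare Gladkov et al., 2022). Fix $o\in X$ and set

$$\tau^S=\sum_{G\text{ local}}\ \sum_{J\subseteq G}(-1)^{|G\setminus J|}\,\Delta^S_J\otimes\delta_{o_{\mathcal N\setminus J}}.$$

Project this on a block $F$. If $G$ contains some $g\notin F$, the terms for $J$ and $J\cup\{g\}$ cancel. The terms with $G\subseteq F$ add up to $\Delta_F^S$ by Möbius inversion. Thus $\tau^S$ has the block marginals of $\Delta^S$. It has total mass zero, and $\|\tau^S\|\le2\cdot3^n\gamma$.

Put $\rho=\sum_S|\tau^S|$ and $\theta^S=(\hat\theta^S-\tau^S+\rho)/(1+\|\rho\|)$. These are probability distributions with common block marginals, and $\|\theta^S-\hat\theta^S\|\to0$ as $\gamma\to0$. □

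### A.2 Hidden tags and forbidden outcomes

A *tagged system* consists of a finite set of *states* and nonnegative reference weights on them, not all zero. A state is a tuple $(u,(t_F)_{F\in\mathcal H})$, where $u\in\mathbb R^n$ is a utility vector and $t_F$ is a symbol called the tag on $F$. A nonnegative weighting of the states is *feasible* if, for each block $F$, it gives $(u_F,t_F)$ the same measure as the reference weights do.

A tagged system has two features that (1) appears to lack. Outcomes other than the listed states are forbidden, and each tag is seen by just one block. The next lemma shows that both can be simulated. Its proof adapts secret sharing ideas of Goldreich et al. (1987) and Ishai et al. (2007) to the graph $\Gamma$.

**Lemma 3.** Suppose Assumption 2(a) holds. For every tagged system and every $\eta>0$, there are a finitely supported $\theta^0$ and maps $\phi_i$ with $|\phi_i(s)-s|\le\eta$ such that the following holds. As $\theta$ ranges over $\Theta(\theta^0)$, the distributions of $(\phi_i(\tilde\epsilon_i))_{i\in\mathcal N}$ are exactly the distributions of $u$ under the normalized feasible weightings.

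*Proof. Step 1: sharing the tags.* Identify tags with elements of a finite cyclic group. Given a state, choose independently for each block $F$ uniformly random shares $(s_{F,i})_{i\in F}$ that sum to $t_F$. Let $x_i=(u_i,(s_{F,i})_{F\ni i})$. Let $R$ be the set of vectors $x$ that can arise from some state, and let $X_i$ be its $i$th projection.

Each $x\in R$ determines its state, and $x_F$ determines $(u_F,t_F)$. A block $F$ holds only a proper subset of the shares of any other block. Hence the distribution of $x_F$ given the state depends only on $(u_F,t_F)$.

*Step 2: excluding a point.* Fix $y\in\prod_iX_i\setminus R$, and let $b_i=\mathbf 1\{x_i\ne y_i\}$. We construct a certificate that $b\neq0$.

For $j\in N[i]$, introduce a bit $\rho_{ij}$ held by product $j$. For each ordered pair $(i,j)$ of adjacent products, introduce a bit $\alpha_{ij}$ held by product $i$. Consider the following equations modulo 2:

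$$\begin{aligned}\alpha_{ij}+\alpha_{ji}+b_i\rho_{ij}+b_j\rho_{ji}&=0&&\text{for each edge }\{i,j\},\\ \textstyle\sum_{j\in N[i]\setminus\{i\}}\alpha_{ij}+b_i\rho_{ii}&=\mathbf 1\{i=1\}&&\text{for each product }i.\end{aligned}\tag{5}$$

Each equation involves only quantities held by one product or by two adjacent products. The sum of all the equations is

$$\sum_i b_i\sum_{j\in N[i]}\rho_{ij}=1,\tag{6}$$

so there is no solution when $b=0$.

Now let $b\ne0$ and let $F$ be local. We claim that any assignment of the bits held in $F$ which satisfies the equations of the products and edges inside $F$ extends to a solution of (5).

Choose $i$ with $b_i=1$. Since $N[i]$ is not local, there is some $j\in N[i]\setminus F$. Using $\rho_{ij}$, we can set the $\rho$ bits held outside $F$ so that (6) holds. Each edge leaving $F$ then has one unassigned $\alpha$ bit, which we set to satisfy its equation.

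The remaining equations belong to the products and edges of $\Gamma-F$. Each remaining unknown occurs in exactly two of them, one for a product and one for an edge. They thus form the incidence system of the subdivision of $\Gamma-F$, which is connected. Such a system is solvable whenever its equations sum to $0=0$, as one sees by solving from the leaves of a spanning tree. This condition holds because (6) and all the other equations hold. The claim follows.

Taking $F=\emptyset$ shows that (5) is solvable. For fixed $b$ its solutions form an affine space. The claim therefore shows that a uniformly random solution, restricted to the bits held in a block $F$, is uniform on a set that depends only on $b_F$.

*Step 3: the marginals.* Given $x\in R$, draw independently for every $y\notin R$ a uniform solution of its system (5). Let the *label* $\ell_i$ consist of $x_i$ and all bits held by $i$. The distribution of $\ell_F$ given the state depends only on $(u_F,t_F)$. So all normalized feasible weightings give label distributions with the same block marginals.

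Conversely, take any label distribution with these block marginals. Every equation in (5) can be checked within a block, so it holds almost surely. Hence $x\ne y$ for all $y\notin R$, which means that $x\in R$. The labels therefore determine a state. Its distribution is feasible, since $\ell_F$ determines $(u_F,t_F)$.

Finally, represent the finitely many labels of product $i$ by distinct real numbers, each within $\eta$ of the utility $u_i$ in that label. Let $\phi_i$ recover $u_i$, and let $\theta^0$ be the distribution obtained from the reference weights. □

### A.3 Steering the extremal distribution

**Lemma 4.** Suppose Assumption 2 holds. Let $X$ and $(\theta^S)$ be as in Lemma 2, and let $\mathbf q_S$ be the choice probabilities of $\theta^S$ on $S$. For every nonnegative integer vector $\mathbf c=(c_{i,S})$,

$$\sup_{\mathbf p'\in\mathcal P^{\rm fin}}\mathbf c\cdot\mathbf p'\ \ge\ \mathbf c\cdot\mathbf q.$$

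*Proof.* For $x\in X$, put $h_S(x)=c_{i,S}$, where $i$ is the best product of $S$ at $x$. Let $h=(h_S)_{S\in\mathcal S}$ and $C=\max c_{i,S}$. Fix an integer $L>C$, a number $M>0$, and two different blocks $F_1,F_2$. Write $\kappa=L^{-m}$.

*Step 1: recording $\mathbb E h_S$ on a rare event.* Create a state for each pair $(x,z)$ with $x\in X$ and $z\in\{0,\dots,L-1\}^{\mathcal S}$. Its utility vector is $x$. Its tag on $F_1$ is $z$, its tag on $F_2$ is $z'=z+h(x)\bmod L$, and its other tags are blank.

Under the weights $w(x,z)=\kappa\,\theta^S(x)$, each of $z$ and $z'$ is uniform and independent of $x$. Take the weights for one $S$ as the reference. The weights for every other $S$ are then feasible.

Let $w$ be any feasible weighting, and let $\theta$ be its $x$-marginal. Then $\theta$ has the common block marginals. Both $z$ and $z'$ are uniform under $w$, and in particular each state has weight at most $\kappa$. Define the carry $r_S(x,z)=\mathbf 1\{z_S+h_S(x)\ge L\}$. Taking expectations in $z_S+h_S(x)=z'_S+Lr_S$ gives

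$$\sum_a w(a)\,r_S(a)=\frac1L\,\mathbb E_\theta h_S.\tag{7}$$

Call a state *marked* if $r_S=1$ for some nonlocal $S\in\mathcal S$. There are at most $|X|\,mC\,L^{m-1}$ marked states.

*Step 2: a change of welfare that affects one assortment.* For nonlocal $S$, define the signed measure

$$\sigma^S=\sum_{J\subseteq S}(-1)^{|J|+1}\,\delta_{M\mathbf 1_{J\cup(\mathcal N\setminus S)}}.$$

Its projection on any set that does not contain $S$ is zero. In particular, it has zero marginal on every block. For every assortment $T$,

$$\int\max_{i\in T}u_i\ d\sigma^S(u)=M\,\mathbf 1\{T=S\}.\tag{8}$$

Indeed, if $T\not\subseteq S$ the integrand is constant on the support. If $T\subsetneq S$ the projection on $T$ is zero. If $T=S$ the integral is $M\sum_{J\neq\emptyset}(-1)^{|J|+1}=M$.

*Step 3: arranging the change along a walk.* Fix a marked state $a=(x,z)$. We construct points $y_0,\dots,y_{2d}$ with $y_0=y_{2d}=x$, and blocks $G_1,\dots,G_{2d}$, with the following properties:

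- (W1) $\sum_j(-1)^j\delta_{y_j}=\delta_x+\sum_{S\in\mathcal S\text{ nonlocal}}r_S(a)\,\sigma^S$.
- (W2) The points $y_{j-1}$ and $y_j$ agree on $G_j$.
- (W3) Consecutive entries of $F_1,G_1,\dots,G_{2d},F_2$ are different.
- (W4) We have $d\le d_0$, where $d_0$ depends only on $n$ and $m$.

For each nonlocal $S$ with $r_S(a)=1$, list the support of $\sigma^S$ in the order of a cyclic Gray code. Consecutive points, including the last and the first, differ in one coordinate, and the signs of $\sigma^S$ alternate. Let $P$ be a list of at most $n+1$ points leading from $x$ to the first point of the code by changing one coordinate at a time.

Concatenate $P$, the code, and $P$ in reverse. This list has even length and starts and ends at $x$. The two copies of $P$ cancel in its alternating sum, leaving $\pm\sigma^S$. Repeating the first entry of $P$ if necessary makes the sign positive.

Concatenate these lists and append one more $x$. Then (W1) holds. Consecutive points differ in at most one coordinate, so by Assumption 2(b) they agree on some block. This gives (W2).

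To obtain (W3), replace every entry by three copies of itself, which preserves (W1). Let $G$ and $G'$ be the blocks before and after an entry, using $F_1$ before the first entry and $F_2$ after the last. Join its three copies using blocks $K\ne G$ and $K'\notin\{K,G'\}$. These exist because there are at least three blocks. Property (W4) is clear.

*Step 4: replacing each marked state by its walk.* Replace $a$ by states $a_0,\dots,a_{2d}$ with utility vectors $y_0,\dots,y_{2d}$. State $a_0$ inherits the tag of $a$ on $F_1$, and $a_{2d}$ inherits the tag of $a$ on $F_2$. For each $j$, the states $a_{j-1}$ and $a_j$ share a tag on $G_j$ that is used nowhere else. By (W3), no state receives two tags on one block. All other tags are blank. If $a$ had reference weight $w^0(a)$, give the even-indexed states reference weight $w^0(a)$ and the odd-indexed states reference weight $\kappa-w^0(a)$.

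The shared tags force the weights of $a_{j-1}$ and $a_j$ to sum to $\kappa$. In a feasible weighting, the even-indexed states therefore have a common weight $w(a)\in[0,\kappa]$, and the odd-indexed states have weight $\kappa-w(a)$. The contribution of the walk to the measure of $(u_F,t_F)$ is a fixed measure plus

$$w(a)\sum_j(-1)^j\delta_{((y_j)_F,\ t_F(a_j))}.\tag{9}$$

Two states that share a new tag on $F$ cancel in (9) by (W2), and they would also cancel if that tag were blank. The only other possible nonblank tag on $F$ is an inherited one, which sits on a state with utility vector $x$ and positive sign. By (W1), $\sum_j(-1)^j\delta_{(y_j)_F}=\delta_{x_F}$. Hence (9) equals $w(a)\,\delta_{(x_F,t_F(a))}$, which is the contribution of the original state.

The feasible weightings of the new system thus correspond exactly to those of Step 1. Their total mass is a constant $1+\beta$, where

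$$\beta\le|X|\,mC\,L^{m-1}\cdot d_0\kappa=|X|\,mC\,d_0/L.$$

This bound does not depend on $M$.

*Step 5: the maximizers.* Let $S\in\mathcal S$ be nonlocal. By (W1), (8) and (7), the weighted sum of $\max_{i\in S}u_i$ in the new system is

$$\text{constant}+\mathbb E_\theta\max_{i\in S}x_i+\frac ML\,\mathbb E_\theta h_S.$$

Let $D$ be the difference between the largest and smallest coordinates occurring in $X$. Comparing a maximizing weighting with the feasible weighting built from $\theta^S$ gives

$$\mathbb E_\theta h_S\ \ge\ \mathbf c_S\cdot\mathbf q_S-LD/M.\tag{10}$$

For local $S$, (10) holds for every feasible weighting, since $\mathbb E_\theta h_S$ is determined by a block marginal.

Define $Z^*_S(\boldsymbol\nu)$ as in (1), maximizing over the normalized feasible weightings of the new system. It is the maximum of an affine function of $\boldsymbol\nu$ over a polytope, whose points specify a weighting and a division of each state's weight among the products in $S$. Every subgradient $\mathbf g_S$ at $\mathbf 0$ is therefore the choice vector of a maximizing weighting under some tie-breaking rule.

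The unmarked states and the states $a_0$ together carry the distribution $\theta$, and they have no ties. Since $\mathbf c\ge0$, (10) gives

$$\mathbf c_S\cdot\mathbf g_S\ \ge\ \frac{\mathbf c_S\cdot\mathbf q_S-LD/M}{1+\beta}.$$

Lemma 3, with $\eta\to0$, provides finitely supported models whose functions $Z_S$ converge to $Z_S^*$. Evaluate these models at points $\boldsymbol\nu\to\mathbf 0$ where all their functions $Z_S$ are differentiable. By Lemma 1(ii), a subsequence of the generated data converges to a collection of subgradients $(\mathbf g_S)$. Summing over $S$, letting $M\to\infty$, and then letting $L\to\infty$ proves the lemma. □

### A.4 Completing the proof

*Convexity.* Take two finitely supported models, and absorb $\boldsymbol\nu$ into the random terms. Add a large constant to all utilities of the second model, so that each coordinate reveals which model it came from. Let $\theta^0$ be a mixture of the two.

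Under any $\theta\in\Theta(\theta^0)$, adjacent coordinates almost surely come from the same model. Since $\Gamma$ is connected, all coordinates do. So $\Theta(\theta^0)$ consists of the mixtures, with the same weights, of members of the two original sets. The functions $Z_S$ and their gradients mix accordingly. Hence $\mathcal P^{\rm fin}$ is convex.

*Density.* Suppose some $\mathbf p\in\mathcal Q_{\mathcal H}$ lies outside the closure of $\mathcal P^{\rm fin}$. Then a rational vector $\mathbf c$ satisfies $\mathbf c\cdot\mathbf p>\sup_{\mathbf p'\in\mathcal P^{\rm fin}}\mathbf c\cdot\mathbf p'$. Since shares sum to one, we may shift and scale $\mathbf c$ to make it nonnegative and integral. This contradicts Lemmas 2 and 4.

The closure of $\mathcal P^{\rm fin}$ is therefore $\mathcal Q_{\mathcal H}$. A convex set contains the relative interior of its closure, so $\operatorname{ri}\mathcal Q_{\mathcal H}\subseteq\mathcal P^{\rm fin}$. Adding small independent Gaussian noise to a finitely supported model and applying Lemma 1 proves the statement about Gaussian mixtures.

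*Assumption 1.* Let $\mathbf p\in\operatorname{ri}\mathcal Q_{\mathcal H}$, and let $\mathbf q$ be the choice data of the ranking $n\succ\dots\succ1$. For small $\alpha>0$, we can write $\mathbf p=(1-\alpha)\mathbf p'+\alpha\mathbf q$ with $\mathbf p'\in\operatorname{ri}\mathcal Q_{\mathcal H}$. Take a finitely supported model generating $\mathbf p'$ at $\boldsymbol\nu=\mathbf 0$.

Add to all its coordinates the same independent variable $U$, uniform on an interval shorter than every gap between two values of a coordinate. Each coordinate now reveals both $U$ and its original value. By connectivity, under any distribution with the new block marginals, all coordinates reveal the same $U$. Conditionally on $U$, the original values have the original block marginals. So every $Z_S$ changes only by the constant $\mathbb EU$.

The coordinates of this model have densities, which are positive on finitely many bounded intervals. Let $I$ be the union of all these intervals. For each $i$, let $I_i\subseteq I$ be the union of the intervals used by coordinate $i$. Choose continuous distribution functions $\Phi_i$ with finite means whose densities are positive off $I_i$ and zero on $I_i$, and such that $\Phi_1(t)>\dots>\Phi_n(t)$ for all real $t$. To obtain these, take $[-B,B]$ containing $I$ in its interior. Let $\Phi_i$ increase from $(2(n-i)+1)/(2n+1)$ to $(2(n-i)+2)/(2n+1)$ on $[-B,B]$, with constant density off $I_i$. Attach exponential tails of rate one on both sides.

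For $V$ uniform on $(0,1)$, the vector $(\Phi_i^{-1}(V))_i$ almost surely ranks $n\succ\dots\succ1$ strictly. Each coordinate reveals $V$, so by connectivity its block marginals determine its distribution. It therefore generates $\mathbf q$.

Mix the two models with weights $1-\alpha$ and $\alpha$. Coordinate $i$ reveals its component according to whether it lies in $I_i$. By the convexity argument, the mixture generates $\mathbf p$. Each of its coordinates has a finite mean and a density that is positive almost everywhere on $\mathbb R$. Hence $\mathbf p\in\mathcal P_{\mathcal H}$. □

## Appendix B: Proof of Theorem 2

**Sufficiency.** For the $(n-1)$-wise pattern, every $\mathbf p\in\mathcal Q_{\mathcal H}$ is explained by $\mu^{\mathcal N}$ alone, and so is regular.

Let $\mathcal H$ be decomposable, and fix a tree on its blocks as in the definition. For a tree edge $e=\{F,F'\}$, a subscript $e$ denotes projection on $F\cap F'$. We first show that $Z_{\mathcal N}$ is submodular, using a tree bound of the kind studied by Rüschendorf (1991) and Doan et al. (2015). By Lemma 1(i), we may assume that $\theta^0$ has finite support.

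Put $f_F(x)=\max_{i\in F}(\nu_i+x_i)$. Consider the following linear program in nonnegative measures $y^{F,0}$ and $y^{F,e}$ on the support of $\theta^0_F$:

$$\max\sum_F\int f_F\,dy^{F,0}\quad\text{s.t.}\quad y^{F,0}+\sum_{e\ni F}y^{F,e}=\theta^0_F\ \ \forall F,\qquad y^{F,e}_e+y^{F',e}_e=\theta^0_e\ \ \forall e=\{F,F'\}.$$

Its value is $Z_{\mathcal N}(\boldsymbol\nu)$. For one inequality, take $\theta\in\Theta(\theta^0)$. In each outcome, choose a block containing a best product and orient the tree toward it. Let $y^{F,0}$ record the outcomes in which $F$ is chosen, and $y^{F,e}$ those in which $e$ points away from $F$. This solution is feasible, and its value is the expected maximum.

For the other inequality, a feasible solution defines at each block a joint distribution of its random terms and the orientations of its edges, with at most one edge pointing away. Adjacent blocks agree on their shared random terms and shared orientation. Sampling conditionally along the tree glues these distributions together. A tree has one more node than it has edges, so exactly one block has no outgoing edge. The objective is the expectation of $f_F$ at that block, which is at most the expected maximum.

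Linear programming duality now gives

$$Z_{\mathcal N}(\boldsymbol\nu)=\min_{(\lambda_e)}\ \sum_F\mathbb E_{\theta^0}\max\Big\{\max_{i\in F}(\nu_i+\tilde\epsilon_i),\ \max_{e\ni F}\lambda_e(\tilde{\boldsymbol\epsilon}_e)\Big\}-\sum_e\mathbb E_{\theta^0}\lambda_e(\tilde{\boldsymbol\epsilon}_e),$$

where the $\lambda_e$ are real functions on finite sets. A maximum of coordinates is submodular, so the objective is jointly submodular in $\boldsymbol\nu$ and the values of the $\lambda_e$. Partial minimization preserves submodularity (Topkis, 1978). Hence $Z_{\mathcal N}$ is submodular.

For general $\theta^0$, the function $Z_S$ is the limit of $Z_{\mathcal N}$ as $\nu_j\to-\infty$ for $j\notin S$, because the univariate marginals are fixed and integrable. Submodularity therefore gives, for $i\in S\subseteq T$ and $s>0$,

$$Z_T(\boldsymbol\nu+s\mathbf e_i)-Z_T(\boldsymbol\nu)\le Z_S(\boldsymbol\nu+s\mathbf e_i)-Z_S(\boldsymbol\nu).$$

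Dividing by $s$ and letting $s\to0$ yields $p_{i,T}\le p_{i,S}$.

**Necessity.** A pattern is decomposable if and only if $\Gamma$ has no induced cycle of length at least four and every clique of $\Gamma$ is local (Beeri et al., 1983).

By Lemma 1, it suffices to generate a strict violation on two assortments without Assumption 1. Small Gaussian noise and a small generic change of $\boldsymbol\nu$ then give a representable violation. We give constant utilities to all products outside a set $W$, so that only the intersections of the blocks with $W$ matter.

If $W$ is an induced cycle of length at least four, the resulting pattern on $W$ consists of its edges. Number the products along the cycle. Then (3) satisfies (2), and Theorem 1 gives a strict violation.

Otherwise, let $W=\{1,\dots,r\}$ be a minimal nonlocal clique. Then $r\ge3$, and the pattern on $W$ is the $(r-1)$-wise pattern. Unless $\mathcal H$ is the $(n-1)$-wise pattern, there is a product $j\notin W$. Give it utility zero. Define $a,b,c\in\mathbb R^W$ by

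$$(a_1,b_1,c_1)=(-5,-1,10),\quad(a_2,b_2,c_2)=(-6,1,11),\quad c_3=2,\quad b_i=-10-i\ \ (i\ge3),$$

with all remaining entries distinct and greater than 11. Put

$$\tau^a=\bigotimes_{i\in W}(\delta_{b_i}-\delta_{a_i}),\qquad\tau^c=\bigotimes_{i\in W}(\delta_{b_i}-\delta_{c_i}),\qquad\sigma=\tau^a-\tau^c.$$

The support of $\sigma$ consists of two cubes with their common vertex $b$ removed. Take these points as the states of a tagged system, with blank tags and unit reference weights.

The difference of two feasible weightings sums to zero along every line parallel to an axis. Lines that avoid $b$ force this difference to be a multiple of $\tau^a$ on the first punctured cube and a multiple of $\tau^c$ on the second. A line through $b$ forces the two multiples to be opposite. The feasible weightings are therefore exactly $|\sigma|+s\sigma$ for $s\in[-1,1]$.

The product form gives

$$\sigma\Big(\max_{i\in W}u_i\le t\Big)=\mathbf 1\{-5\le t<-1\}-\mathbf 1\{1\le t<2\}.$$

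Consequently $\int\max_{i\in W}u_i\,d\sigma=-3$, while $\int\max\{0,\max_{i\in W}u_i\}\,d\sigma=1$. The unique maximizer is thus $s=-1$ for $W$ and $s=1$ for $W\cup\{j\}$. There are no ties, so both welfare functions are differentiable at $\mathbf 0$.

A small increase in the utility of product 3 moves only the endpoint $2$ in the last display. Differentiating the expected maximum shows that $\sigma(3\text{ is best in }W)=1$. Product 3 is best in $W$ only when its utility is positive, so it loses no consumers to $j$. Hence

$$p_{3,W\cup\{j\}}-p_{3,W}=2/\|\sigma\|>0.$$

By Lemma 3 applied on $W$, together with Lemma 1(ii), a finitely supported model generates a strict violation as well. □
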